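\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Coding Theorems for Diffusion-Based Molecular Communication without Tail Conditions on the First Passage Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsieh and Yeh gave a coding theorem for molecular channels in which diffusion reorders the transmitted molecules. Their hypothesis on the reordering fails for regularly released molecules with i.i.d.\ first passage times of infinite mean, and hence for Brownian motion without drift. We remove this hypothesis. We consider finite alphabets, a bounded number of molecules per symbol, a stationary weakly mixing medium, and any stationary ergodic $\bar d$-continuous receiver. The first passage times may have arbitrary tails, may be dependent, and may be infinite. The release times may depend on the input, subject to spacing and independence conditions. We prove that the statistical and operational capacities of such a channel coincide, and that the strong converse holds if the receiver has almost finite memory. For synchronous i.i.d.\ media and primitive receivers we bound the best code size at every blocklength and error probability. With the tails of drift-free diffusion in one or three dimensions, its logarithm at fixed error probability is $nC+O(\sqrt n\log n)$, and an example shows that this remainder cannot be reduced in general.
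\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} diffusion-based molecular communication, a transmitter releases molecules into a fluid and a receiver detects them as they arrive. Each molecule travels for a random time, so the order of arrival differs from the order of release. The classical coding theorems do not account for such disorder, and they do not tell us whether a mutual information rate computed for the system is a rate that codes can achieve.

Hsieh and Yeh \cite{HY} addressed this question by modeling the system as a random permutation followed by a stationary ergodic receiver with asymptotically decreasing input memory and anticipation (ADIMA). Their fundamental theorem \cite[Theorem 6]{HY} identifies six notions of capacity and gives channel and source/channel coding theorems. Later capacity results for particular systems typically assume finite channel memory \cite{Aminian}, a finite lifetime of the molecules \cite{Farsad}, or a finite mean first passage time \cite{RoseMian}. See \cite{Gohari} for a survey.

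Two matters are left open by \cite{HY}. First, \emph{the model excludes diffusion without drift}. It requires that molecules released long ago have, with high probability, all arrived. Without drift, infinitely many of them are in transit at every moment, and in three dimensions a positive fraction never arrive. Second, \emph{the converse is weak and the theorem is purely asymptotic}. It does not show that decoding fails almost always above capacity, and it gives no estimate of the blocklength needed below capacity.

Two lines of work bear on these matters. The first is the theory of $\bar d$-continuous channels of Gray and Ornstein \cite{GO}, on which \cite{HY} rests, together with the channels with almost finite memory of Neuhoff and Shields \cite{NS} and the weakly continuous channels of Kieffer \cite{Kieffer}. It permits very general memory but keeps the output aligned with the input. The second begins with Dobrushin's theorem for memoryless synchronization errors \cite{Dob} and the strong converse of Ahlswede and Wolfowitz \cite{AW}. Dobrushin's theorem has been extended to bounded intersymbol interference \cite{MDK}, to errors driven by a finite Markov chain \cite{MD}, and to input-dependent errors that admit suitable block decompositions \cite{CR}. The closest result to our setting is that of Li and Tan \cite{LT}, who treat i.i.d.\ deletions followed by an indecomposable finite-state channel. In our problem, molecules from the whole past keep falling into the current codeword, and they reach a receiver that is only known to be $\bar d$-continuous and ergodic. Such a receiver need not be stable under a few insertions, and the cascade need not be ergodic.

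In this paper we prove the fundamental theorem with no condition on the tails of the first passage times (Theorem~\ref{main}). The alphabets are finite, each symbol releases boundedly many molecules, the medium is stationary and weakly mixing, and the receiver is any stationary ergodic $\bar d$-continuous channel. Release times that depend on the input are allowed under condition (T2) below. The theorem includes the systems of \cite{HY} with constant or i.i.d.\ inter-transmission times. For receivers with almost finite memory we prove the strong converse (Theorem~\ref{strong}). For synchronous i.i.d.\ media and primitive receivers we obtain a bound for every blocklength, which implies exponential decay of the error below capacity and of the success probability above it (Theorem~\ref{finite}).

The main new step is the choice of an input that loses little information rate and can be recovered locally from the arriving molecules. For this input, ergodicity of the receiver alone gives a zero-one law for list decoding. Several supporting ideas are borrowed. Cutting the output into blocks at logarithmic cost is due to Dobrushin \cite{Dob}. Decoding by local statistics is in the spirit of \cite{GO} and \cite{Kieffer}. The near independence of a random codebook and the channel output is familiar from resolvability \cite{HV}, and the finite blocklength argument uses Marton's coupling \cite{Marton}.

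Section II fixes the terminology. Section III collects the tools on edit distance and lists. Section IV defines the channel, states the theorems, and proves the fundamental one. Section V concludes, and the appendices contain the remaining proofs.

\section{Preliminaries}
\subsection{Sources}
The alphabets $A$, $Q$ and $B$ are finite, and $\log$ has base $2$. Sequences are doubly infinite, $T$ is the shift, and $x^n=(x_0,\dots,x_{n-1})$. For $w\in A^n$, the cylinder $[w]$ is the set of $x$ with $x^n=w$. A \emph{word} is a finite string, $|u|$ is its length, and a \emph{subword} is a contiguous piece of it.

A source $\mu$ is the law of a random sequence $X$, and $\mu^n$ is the law of $X^n$. It is \emph{block stationary} if it is invariant under some $T^p$. Its entropy rate is then denoted by $H(\mu)$. It is \emph{$L$-block i.i.d.} if its blocks on $[bL,(b+1)L)$, $b\in\mathbb Z$, are i.i.d.

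A stationary process is \emph{weakly mixing} if, for all events $F$ and $G$,
$$\frac1n\sum_{k=0}^{n-1}\bigl|P(F\cap T^{-k}G)-P(F)P(G)\bigr|\to0 .$$
I.i.d.\ processes and stationary irreducible aperiodic finite Markov chains are examples. Weak mixing passes to stationary functions of the process, to powers of $T$, and to independent products. The independent product of a weakly mixing process and an ergodic process is ergodic \cite{Walters}. We use the ergodic theorem and the Shannon--McMillan--Breiman theorem as in \cite{Gray}. ``With high probability'' means with probability tending to $1$.

\subsection{Channels}
Let $[Q,\eta,B]$ be a stationary channel with input $z$ and output $y$. It is \emph{$\bar d$-continuous} if for each $\epsilon>0$ there is a $c_\epsilon$ with the following property. Whenever two inputs agree on an interval of length $\ell$, their outputs on that interval can be coupled with expected Hamming distance at most $\epsilon\ell+c_\epsilon$. Every stationary ADIMA channel is $\bar d$-continuous \cite{GO}.

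The channel is \emph{ergodic} if $(z,y)$ is ergodic for every stationary ergodic input. This is the notion used in the theorem of \cite{GO} that \cite{HY} invokes.

Following \cite{NS}, the channel is \emph{primitive} if
$$y_s=g\bigl((z_j,\xi_j):|j-s|\le m_0\bigr)$$
for a function $g$, an integer $m_0$, and finite-valued i.i.d.\ noise $\xi$ independent of $z$. Primitive channels are $\bar d$-continuous and ergodic. A channel has \emph{almost finite memory} if for each $\theta>0$ there are a primitive channel and a constant $c_\theta$ such that, for every input and every interval of length $\ell$, the outputs of the two channels on the interval can be coupled with expected Hamming distance at most $\theta\ell+c_\theta$.

\subsection{Information Rates and Coding Capacities}
Suppose that for each input $x$ and each $n$ the decoder observes a random word $\tilde Y_n$. Write $\iota(u;v)=\log[P(u|v)/P(u)]$ for the information density of a pair of random variables, with $\iota=-\infty$ on pairs of probability zero. Put
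$$i_n=\tfrac1n\,\iota(X^n;\tilde Y_n),\qquad I(\mu)=\lim_{n\to\infty}\tfrac1nI(X^n;\tilde Y_n).$$
We shall show that the limit exists for our channels and all block stationary sources. The capacities of \cite{HY} take the following form.
\begin{itemize}
\item $C$, $C_s$ and $C_e$ are the suprema of $I(\mu)$ over block stationary, stationary, and stationary ergodic sources, respectively.
\item $C^*=\lim_{\lambda\to0}\sup_\mu\sup\{R:\limsup_nP(i_n\le R)<\lambda\}$, where $\mu$ is block stationary. This is the usual information quantile capacity when $i_n$ converges.
\item An $(M,n,\epsilon)$ code has distinct codewords $w_1,\dots,w_M\in A^n$ and disjoint sets of words $\Gamma_i$ such that $P_x(\tilde Y_n\notin\Gamma_i)\le\epsilon$ for all $i$ and \emph{all} $x\in[w_i]$. The largest such $M$ is $M^*(n,\epsilon)$. The capacity $C_{cb}$ is the supremum of the rates $R$ for which there are $(\lceil2^{nR}\rceil,n,\epsilon_n)$ codes with $\epsilon_n\to0$.
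\item A source/channel code of length $n$ maps each successive $n$-block of a source $U$ into $A^n$ by one fixed map, and estimates $U^n$ from $\tilde Y_n$. The source is \emph{admissible} if the error probability can be made to vanish as $n\to\infty$. The capacity $C_{scb}$ is the supremum of $H(U)$ over admissible stationary ergodic sources with finite alphabets.
\end{itemize}

\section{The Edit Distance and Lists}
\subsection{Edit Distance}
Let $d(u,v)$ be the least number of insertions and deletions that turn $u$ into $v$. Let $G^{+t}$ be the set of words within distance $t$ of a set $G$. With $K_0=|Q|+|B|+1$, define
$$\Phi(m,t)=t\log\bigl(eK_0(1+m/t)\bigr),\qquad\Phi(m,0)=0 .$$
This function is increasing in each variable, jointly concave, and homogeneous of degree one. In particular, $\Phi(O(n),o(n))=o(n)$.

\begin{lemma}\label{edit}
Consider words over $Q$, or words over $B$.

a) At most $2^{\Phi(m,t)}$ words lie within distance $t$ of a given word of length at most $m$.

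b) If $E|U|\le m$ and $Ed(U,V)\le t$, then $H(V|U)\le\Phi(m,t)+\log(e(1+t))$.
\end{lemma}
\begin{IEEEproof}
For a), we may assume that $m$ and $t$ are integers. A nearby word is specified by $m+t$ instructions read from left to right. Each instruction copies a letter, deletes a letter, or inserts a named letter, and at most $t$ are not copies. There are at most $K_0^t\sum_{i\le t}\binom{m+t}{i}\le2^{\Phi(m,t)}$ such sequences. For b), first describe $d(U,V)$. A nonnegative integer variable of mean at most $t$ has entropy at most $\log(e(1+t))$. Then apply a) and Jensen's inequality.
\end{IEEEproof}

\subsection{Lists}
We say that $U$ is \emph{$(a,\epsilon)$-listable} from $V$ if there are sets $\mathcal L(v)$ of size at most $2^a$ with $P(U\notin\mathcal L(V))\le\epsilon$. Lists can be composed: if $U$ is $(a,\epsilon)$-listable from $V$ and $V$ is $(a',\epsilon')$-listable from $V'$, then $U$ is $(a+a',\epsilon+\epsilon')$-listable from $V'$.

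\begin{lemma}\label{list}
a) For every $a>0$, $U$ is $(a,H(U|V)/a)$-listable from $V$.

b) For every fixed $v$, $P(\iota(U;v)>a)\le2^{-a}$.

c) Let $X$ have a block i.i.d.\ law $\mu$. If $X^n$ is $(na,\epsilon+o(1))$-listable from $V_n$, then for every $\delta>0$,
$$\limsup_nP\bigl(\iota(X^n;V_n)\le n(H(\mu)-a-\delta)\bigr)\le\epsilon .$$
\end{lemma}
\begin{IEEEproof}
For a), list the $u$ with $P(u|v)\ge2^{-a}$ and use Markov's inequality. For b), sum $P(u)\le2^{-a}P(u|v)$ over the event. For c), the probability that $X^n$ is on the list and has posterior probability at most $2^{-n(a+\delta/2)}$ is at most $2^{-n\delta/2}$. Also, $-\frac1n\log\mu^n(X^n)\to H(\mu)$ in probability.
\end{IEEEproof}

\subsection{A Coupling Inequality}
\begin{lemma}[Marton]\label{marton}
Let $P$ be a product measure on $n$ standard Borel coordinates and let $P(F)>0$. Then $P$ and $P(\cdot|F)$ can be coupled so that the expected number of differing coordinates is at most $\sqrt{(n/2)\ln(1/P(F))}$.
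\end{lemma}
\begin{IEEEproof}
See \cite{Marton} and \cite[Chapter 8]{BLM}.
\end{IEEEproof}

\section{Molecular Channels with Arbitrary First Passage Laws}
Section IV.A explains why a new model is needed, and Section IV.B defines it. The fundamental theorem is proved in Section IV.C, sharpened in Section IV.D, and discussed in Section IV.E.

\subsection{General Descriptions}
In \cite{HY} each symbol is carried by one molecule, and the order of arrival is a random bijection $s$ of the integers. Condition (ii) of \cite[Definition 1]{HY} requires, for each $\epsilon>0$, an $m'$ such that for all inputs and all $n$,
\begin{equation}\label{tight}
P\bigl(-m'\le s^{-1}(i)\le n+m'\text{ for all }0\le i\le n\bigr)>1-\epsilon .
\end{equation}

Suppose that one molecule is released per unit time, with finite i.i.d.\ first passage times $D$ of infinite mean. Then $\sum_{i\ge1}P(D>i+u)=\infty$ for every $u$. By the Borel--Cantelli lemma, infinitely many molecules of negative index are in transit at every time. Hence $\inf_{i\ge0}s^{-1}(i)=-\infty$ almost surely, and the probability in (\ref{tight}) tends to $0$ for every $m'$. This happens for one-dimensional Brownian motion without drift, where $P(D>t)$ is of order $t^{-1/2}$.

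A weaker regularity survives. However many old molecules are in transit, only $o(n)$ of them arrive, on average, while $n$ new symbols are sent. Our proofs rest on this fact.

\subsection{Channel Model and Continuity}
\begin{definition}[Medium]
Fix an integer $r\ge1$. A medium is a stationary weakly mixing process
$$\omega_i=(\tau_{i,a},\,q_{i,a,l},\,D_{i,a,l}:a\in A,\ 1\le l\le r),\qquad i\in\mathbb Z,$$
independent of the input. It consists of waiting times $\tau_{i,a}\in(0,\infty)$, molecule types $q_{i,a,l}\in Q$, and first passage times $D_{i,a,l}\in[0,\infty]$. We require one of the following conditions.

(T1) The waiting time $\tau_{i,a}$ does not depend on $a$.

(T2) The waiting times have finite mean and a positive lower bound, and their process is independent of the process of first passage times.
\end{definition}

Given an input $x$, put $S_0=0$ and $S_{i+1}=S_i+\tau_{i,x_i}$. The interval $[S_i,S_{i+1})$ is \emph{slot} $i$. By the ergodic theorem, the slots cover the real line. At time $S_i$ the transmitter releases $r$ molecules. The $l$th has type $q_{i,x_i,l}$ and lands at time $S_i+D_{i,x_i,l}$. Ties are broken by $(i,l)$. The value $D=\infty$ represents a molecule that is lost or not emitted. A symbol may thus control the types, the number and the timing of its molecules.

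A molecule \emph{enters} a window of slots if it is released before the window and lands in it. It \emph{leaves} the window if it is released in it and lands at a finite time after it. Let $\beta_n$ be the supremum over $x$ of the expected number of molecules that enter or leave the slots $0,\dots,n-1$.

\begin{lemma}\label{cross}
For every medium, $\beta_n<\infty$ and $\beta_n=o(n)$.
\end{lemma}
\begin{IEEEproof}
Under (T1) the slots do not depend on $x$. The molecule $(i,a,l)$, if released, lands in slot $i+N_{i,a,l}$, where $N_{i,a,l}\le\infty$ is stationary in $i$. Put $u_k=\sum_{a,l}P(k\le N_{0,a,l}<\infty)$. Then $u_k\le r|A|$ and $u_k\to0$. Summing over $i<0$ shows that on average at most $u_k$ entering molecules land in slot $k-1$. On average at most $u_k$ molecules leave from slot $n-k$. Hence $\beta_n\le2\sum_{k=1}^nu_k$.

Under (T2), let $\tau_-$ be the lower bound and let $\tau_+=E\max_a\tau_{0,a}$. Fix $(a,l)$ and let $D$ have the law of $D_{0,a,l}$. Given the waiting times, the expected number of entering molecules with these labels is at most
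$$E\,\#\{i<0:D-S_n<-S_i\le D\}\le E\bigl[1+\min(D,S_n)/\tau_-;\,D<\infty\bigr].$$
By Jensen's inequality its mean is at most $1+E[\min(D,n\tau_+);D<\infty]/\tau_-$, which is $o(n)$ by dominated convergence. The expected number that leave is at most $\sum_{k=1}^nP(k\tau_-\le D<\infty)=o(n)$.
\end{IEEEproof}

In particular, finitely many molecules land in each slot. Let $z$ be the sequence of their types in order of arrival, where $z_0$ is the first arrival at or after time $0$. If the arrivals end on either side, complete $z$ with a fixed letter.

\begin{definition}[Molecular Channel]\label{chan}
A molecular channel consists of a medium and a stationary ergodic $\bar d$-continuous receiver $[Q,\eta,B]$, which acts on $z$ to produce $y$. Let $Z[j,k)$ and $Y[j,k)$ be the subwords of $z$ and $y$ at the positions of the molecules that land in slots $j,\dots,k-1$. Put $Z_n=Z[0,n)$ and $Y_n=Y[0,n)$. The decoder observes a \emph{read-out}, that is, a word $\tilde Y_n$ over $B$ generated, possibly at random, from $(x,\omega,y)$ and satisfying
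$$\sup_xE_x\,d(\tilde Y_n,Y_n)=o(n).$$
\end{definition}

The simplest read-out is $Y_n$ itself, which shows neither arrival times nor the boundaries between slots. The law of the words $Y[j,k)$ is unchanged when the input and the windows are shifted together. With $\rho=\lceil r+\beta_1+1\rceil$ we have, uniformly in $x$,
$$E_x|Y_n|\le\rho n,\qquad P_x(|Y_n|>\rho n)\to0 .$$
For any random input, $H(|Y_n|)\le\lambda_n:=\log(e(1+\rho n))$.

The \emph{inner word} $\hat Z_n$ is obtained from $Z_n$ by deleting the entering molecules. It depends only on $x^n$ and $\omega^n$, has length at most $rn$, and satisfies $E_xd(Z_n,\hat Z_n)\le\beta_n$. For a word $u$ over $Q$, let $\eta^\circ(\cdot|u)$ be the law of the receiver output at the positions of $u$ when $u$ is padded on both sides with a fixed letter.

\begin{lemma}[Continuity]\label{cont}
a) One can couple $Y_n$ with a word $Y_n^\circ$, whose law given $(x,\omega)$ is $\eta^\circ(\cdot|Z_n)$, so that $\sup_xE_xd(Y_n,Y_n^\circ)=o(n)$.

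b) Fix $k$. Let $F=\sum_{b=0}^{\lfloor n/k\rfloor-1}f_b(Y[bk,(b+1)k))$, where $0\le f_b\le1$. Then $|E_xF-E_{x'}F|=o(n)$, uniformly over the functions $f_b$ and over inputs $x,x'$ that agree on $[0,n)$.
\end{lemma}
\begin{IEEEproof}
For a), condition on $\omega$ and use $\bar d$-continuity. The expected edit distance is at most $2(\epsilon\rho n+c_\epsilon)$ for every $\epsilon$.

For b), condition on $\omega$. Mark each $k$-block in which a molecule released before slot $0$ lands under $x$ or under $x'$. The number $V$ of marked blocks has mean at most $2\beta_n$. The other blocks form at most $V+1$ runs. On a run, $x$ and $x'$ produce the same word in every slot. If the run holds $\ell$ molecules, stationarity and $\bar d$-continuity of $\eta$ couple its two outputs with at most $\epsilon\ell+c_\epsilon$ expected mismatches. A mismatch affects one term of $F$. Since $F$ is a sum, we may use a separate coupling for each run. Therefore
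$$|E_xF-E_{x'}F|\le2\beta_n+(2\beta_n+1)c_\epsilon+\epsilon rn ,$$
and $\epsilon$ is arbitrary.
\end{IEEEproof}

\subsection{Channel Capacity}
\begin{theorem}[The Fundamental Theorem without Tail Conditions]\label{main}
For every molecular channel of Definition~\ref{chan}, the following hold.

a) $C=C_e=C_s=C^*=C_{cb}=C_{scb}$, and this number does not depend on the read-out.

b) If $0\le R<C$ and $\epsilon>0$, then $(\lceil2^{nR}\rceil,n,\epsilon)$ codes exist for all large $n$. If $R>C$ and $\epsilon<1-C/R$, then they exist for only finitely many $n$.

c) A stationary ergodic source $U$ is admissible if $H(U)<C$, and is not admissible if $H(U)>C$.
\end{theorem}

The proof has six steps.
\begin{description}
\item[(i)] Information rates exist, and block i.i.d.\ sources approach $C$.
\item[(ii)] The converse statements hold.
\item[(iii)] The medium alone admits decoding at its information rate.
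\item[(iv)] A suitable inner code can be recognized locally in $z$ and loses little rate through the receiver.
\item[(v)] A zero-one law for this code gives $C^*\ge C$.
\item[(vi)] Random coding gives codes that work whatever is sent outside the codeword.
\end{description}

\begin{IEEEproof}
(i): Let $\mu$ be invariant under $T^p$, and put $h_n=H(X^n|Y_n)$. Let $k$ be a multiple of $p$. Describing the lengths of the words $Y[bk,(b+1)k)$ gives
$$h_n\le(n/k)(h_k+\lambda_k)+k\log|A| .$$
If $k$ is the first multiple of $p$ above $n$, then also $h_k\le h_n+\lambda_n+p\log|A|$. Hence $h(\mu)=\lim h_n/n$ exists, and
\begin{equation}\label{sub}
h(\mu)\le(h_k+\lambda_k)/k\qquad\text{whenever }p\mid k .
\end{equation}
By Lemma~\ref{edit}.b), $|H(X^n|\tilde Y_n)-h_n|=o(n)$, uniformly in the input law. Thus $I(\mu)=H(\mu)-h(\mu)$ for every read-out. For an $L$-block i.i.d.\ source, (\ref{sub}) gives
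\begin{equation}\label{block}
LC\ge LI(\mu)\ge I(X^L;Y_L)-\lambda_L .
\end{equation}

Next, let $\mu$ be block stationary. For each $n$ take any random input $\bar X$ with $\bar X^n\sim\mu^n$. Its other coordinates are arbitrary. We claim that its output satisfies
\begin{equation}\label{ctx}
I(\bar X^n;Y_n)\ge nI(\mu)-o(n).
\end{equation}
For $p\mid k$, let $p_k(\cdot|v)$ be the average of the uniform law on $A^k$ and the conditional law of $X^k$ given $Y_k=v$ under $\mu$. Call $-\log p_k(w|v)$ the \emph{score} of a $k$-block with input $w$ and output $v$. Scores are bounded, and their mean under $\mu$ is at most $h_k+1$. By Lemma~\ref{cont}.b), the expected total score of the $\lfloor n/k\rfloor$ blocks under $\bar X$ is at most $(n/k)(h_k+1)+o(n)$. Conditional entropy is at most expected score, so
$$H(\bar X^n|Y_n)\le(n/k)(h_k+1+\lambda_k)+o(n).$$
Letting $k\to\infty$ proves (\ref{ctx}).

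By (\ref{block}) and (\ref{ctx}), the $L$-block i.i.d.\ source with block law $\mu^L$ has rate at least $I(\mu)-o(1)$ as $L\to\infty$. So block i.i.d.\ sources approach $C$. Shifting such a source by a uniform phase in $\{0,\dots,L-1\}$ makes it stationary and ergodic. Its rate is unchanged, since the phase has entropy $\log L$ and a bounded shift of the window changes $O(1)$ input and output letters on average. Hence $C=C_s=C_e$.

(ii): Given an $(M,n,\epsilon)$ code, send i.i.d.\ uniform codewords. Fano's inequality and (\ref{block}) give
\begin{equation}\label{fano}
(1-\epsilon)\log M\le nC+o(n),
\end{equation}
where $o(n)$ does not depend on the code. This proves the second half of b) and $C_{cb}\le C$.

Now take a source/channel code of length $n$ and error probability $P_e$, for a source $U$ with alphabet $\mathcal U$. The channel input $X$ has a $T^n$-invariant law $\mu$. The entropy rates of the two block processes satisfy $nH(U)\le nH(\mu)+H(U^n|X)$, where we condition on the whole sequence $X$. Both $H(U^n|X)$ and $H(X^n|\tilde Y_n)$ are at most $H(U^n|\tilde Y_n)\le1+nP_e\log|\mathcal U|$. Using (\ref{sub}) with $k=n$, we get
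$$H(U)\le C+2P_e\log|\mathcal U|+o(1).$$
This proves the second half of c) and $C_{scb}\le C$.

Finally, the negative part of an information density has mean at most $1$. So $R>0$ and $\limsup_nP(i_n\le R)<\lambda$ imply $I(\mu)\ge(1-\lambda)R$. Hence $C^*\le C$. All the capacities are nonnegative, so we may now assume $C>0$.

(iii): Fix $0\le R<C$. Choose a block i.i.d.\ source $\mu$ and $\delta>0$ with $I(\mu)>R+10\delta$. Apply step (i) with the identity as receiver, and call the resulting rate $I_Z=H(\mu)-h_Z$. In this step, $h_k$ and the scores refer to that receiver. Choose a multiple $k$ of the block length of $\mu$ such that $(h_k+2+\lambda_k)/k\le h_Z+\delta/3$. Let $L=jk\to\infty$.

The process $(X,\omega)$ is ergodic under $T^k$. So with high probability the total score of the $j$ blocks is at most $j(h_k+2)$, and $|Z_L|\le\rho L$. A word of length at most $\rho L$ can be cut into $j$ pieces in at most $\binom{\rho L+j}{j}\le2^{j\lambda_k}$ ways. For each cut, at most $2^a$ inputs have total score at most $a$. Thus $X^L$ is $(L(h_Z+\delta/3),o(1))$-listable from $Z_L$. By Lemmas~\ref{edit}.b) and \ref{list}.a), $Z_L$ is $(L\delta/3,o(1))$-listable from $\hat Z_L$. Lemma~\ref{list}.c) shows that $\hat Z_L\in G_0(X^L)$ with high probability, where
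$$G_0(w)=\{u:\iota(w;u)>L(I_Z-\delta)\}$$
and $\iota$ is the information density of $(X^L,\hat Z_L)$.

By the ergodic theorem and Lemma~\ref{cross}, $|\hat Z_L|/L$ converges in probability to the mean number $\kappa$ of arrivals per slot. We have $\kappa>0$ because $I(\mu)>0$. Choose $t=o(L)$ with $\beta_L+1=o(t)$. Put $\ell=\rho L$ and
$$G(w)=\{u\in G_0(w)^{+t}:\kappa L/2\le|u|\le\ell\}.$$
For every random input with $X^L\sim\mu^L$, we have $Z_L\in G(X^L)$ with high probability. By Lemmas~\ref{edit}.a) and \ref{list}.b), uniformly in the word $u$,
\begin{equation}\label{false}
\mu^L\{w:u\in G(w)^{+t}\}\le2^{-L(I_Z-\delta)+o(L)} .
\end{equation}

(iv): Draw a codebook $\mathcal E=(W_1,\dots,W_M)$ with i.i.d.\ entries of law $\mu^L$, where $M=\lceil2^{L(I_Z-2\delta)}\rceil$. In block $b$ send $W_{J_b}$, where the indices $J_b$ are i.i.d.\ uniform. Put $m=\lceil6\rho/\kappa\rceil$. Call the blocks $b-m,\dots,b+m$ the \emph{neighbors} of $b$. Block $b$ is \emph{good} if both of the following hold, and \emph{bad} otherwise.
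\begin{itemize}
\item For each neighbor $b'$, the word $Z[b'L,(b'+1)L)$ lies in $G(W_{J_{b'}})$.
\item If a subword of $Z[(b-m)L,(b+m+1)L)$ lies in $G(w)$ for a codeword $w$, then $w$ is sent in a neighbor of $b$.
\end{itemize}

The first condition holds with high probability by step (iii). For the second, note that with high probability at most $t$ deletions turn the long word into the concatenation of the $2m+1$ inner words. This concatenation has $O(L^2)$ subwords. Given the indices, it is independent of every $W_i$ whose index is not used by a neighbor. By (\ref{false}), the failure probability is at most
$$o(1)+(M-1)\,O(L^2)\,2^{-L(I_Z-\delta)+o(L)}=o(1).$$

The same argument for a single block shows that, with high probability, $J_0$ is the only index $i$ with $Z_L\in G(W_i)$. Fano's inequality gives $I(J_0;Z_L|\mathcal E)\ge L(I_Z-2\delta)-o(L)$. On the other hand, Lemma~\ref{edit}.b) gives
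$$I(\mathcal E,J_0;Z_L)\le I(X^L;\hat Z_L)+o(L)=LI_Z+o(L).$$
Hence $I(\mathcal E;Z_L)\le2\delta L+o(L)$. By Lemma~\ref{cont}.a), data processing and Lemma~\ref{edit}.b), the same bound holds for $I(\mathcal E;Y_L)$. Together with (\ref{ctx}), this yields
$$I(X^L;Y_L|\mathcal E)\ge I(X^L;Y_L)-I(\mathcal E;Y_L)\ge L(I(\mu)-2\delta)-o(L).$$

For each codebook the mutual information is at most $L\log|A|$. It therefore exceeds $L(I(\mu)-3\delta)$ on a set of codebooks whose probability is bounded away from zero. The conditional probability of a bad block tends to zero in probability. So we can fix a codebook for each large $L$ such that, by (\ref{block}), the resulting $L$-block i.i.d.\ source $\mu_L$ satisfies
\begin{equation}\label{inner}
I(\mu_L)\ge I(\mu)-4\delta,\qquad P(\text{block $0$ is bad})\to0\quad(L\to\infty).
\end{equation}

(v): Use the source $\mu_L$. We construct a process that carries almost the same information as $X$ but is computed from $z$ without knowledge of the slots.

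Place \emph{markers} on the index set of $z$ by an independent stationary renewal process whose gaps are $\ell$ or $\ell+1$ with equal probability. This process is weakly mixing. If $s$ is not a marker, let $\Xi_s$ be a blank symbol. If $s$ is a marker, let $\Xi_s$ be the set of codewords $w$ for which some subword of $z_s\cdots z_{s+2\ell}$ lies in $G(w)$. Replace this set by the empty set if it has more than $2m+1$ elements. Let $n=jL$ and $N=|Z_n|$. We claim that
\begin{equation}\label{equiv}
\limsup_{j\to\infty}\frac{H(\Xi^N|X^n)+H(X^n|\Xi^N)}{n}\le\theta_L,\qquad\text{where }\theta_L\to0\text{ as }L\to\infty .
\end{equation}

Treat the first and last $m$ blocks as bad. This adds a cost that does not grow with $j$. In both directions, first describe the number of molecules in each block, which blocks are good, and the markers in $[0,N)$. Since $EN\le j\ell$, this costs at most $\lambda_L+2$ bits per block on average, apart from a constant. A good block holds at most $\ell$ molecules, and its neighbors on each side hold at least $m\kappa L/2\ge3\ell$.

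Suppose that $X^n$ is known. A good block contains at most one marker. There $\Xi_s$ is a subset of the codewords of the neighbors, and costs $2m+1$ bits. A marker in a bad block costs at most $(2m+1)\log(M+1)=O(L)$ bits. A block entered by $V$ molecules contains at most $2+V/\ell$ markers. The mean cost per block of the markers in bad blocks is therefore $O(L)(2P(\text{bad})+\beta_L/\ell)=o(L)$.

Suppose instead that $\Xi^N$ is known. For a good block, let $s$ be the last marker at or before its first position. The word $z_s\cdots z_{s+2\ell}$ covers the block and lies within its neighbors. So $\Xi_s$ has not been emptied and contains the codeword of the block, which costs $\log(2m+1)$ bits to identify. A bad block costs $L\log|A|$ bits. By (\ref{inner}), the mean cost per block is again $o(L)$. This proves (\ref{equiv}).

We now use the ergodicity of the receiver. Fix a large $L$ and put $\Lambda=|Z_L|$. Then $0<E\Lambda<\infty$, so almost surely $z$ needs no padding. Define
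$$\pi(F)=\frac1{E\Lambda}\,E\sum_{s=0}^{\Lambda-1}1_F(T^sz).$$
The shift $T^L$ of $(X,\omega)$ is measure preserving and ergodic, and it carries $z$ to $T^\Lambda z$. The sum for $\pi(F)-\pi(T^{-1}F)$ telescopes and has mean zero, so $\pi$ is stationary. For invariant $F$, the variable $1_F(z)$ is almost surely constant and equal to $\pi(F)$. So $\pi$ is ergodic. Applying this to the union of all shifts of a $\pi$-null set shows that the law of $z$ is absolutely continuous with respect to $\pi$.

Let $\hat\pi$ be the joint law of $z$, $y$ and the markers when $z$ has law $\pi$. It is stationary and ergodic, because $\eta$ is ergodic and the markers are independent and weakly mixing. The true joint law is absolutely continuous with respect to $\hat\pi$. Apply the Shannon--McMillan--Breiman theorem to $(\Xi,y)$ and to $y$ under $\hat\pi$, and note that $N/n\to E\Lambda/L$ almost surely. We obtain a constant $\zeta$ such that, almost surely under the true law,
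\begin{equation}\label{smb}
-\tfrac1n\log\hat\pi(\Xi^N|y^N)\to\zeta .
\end{equation}
Since $y^N=Y_n$, the word $\Xi^N$ is $(n(\zeta+\delta),o(1))$-listable from $Y_n$.

Conversely, let $a<a'<\zeta$, and take any lists of size $2^{na}$. Consider the event that, for some $N'\le\rho n$,
$$\Xi^{N'}\in\mathcal L(y^{N'})\quad\text{and}\quad\hat\pi(\Xi^{N'}|y^{N'})\le2^{-na'} .$$
Its $\hat\pi$-probability is at most $(\rho n+1)2^{-n(a'-a)}$. By absolute continuity, its true probability also tends to zero. In view of (\ref{smb}), the lists contain $\Xi^N$ with probability tending to zero. This is the zero-one law.

Let $\epsilon>0$ and $\gamma=\delta/(\delta+\log|A|)$. Choose $L$ so large that $\theta_L/\delta<\min(\gamma,\epsilon)$, and write $h=h(\mu_L)$. By Lemma~\ref{list}.a), $X^n$ is $(n(h+\delta),1-\gamma+o(1))$-listable from $Y_n$. By (\ref{equiv}), each of $X^n$ and $\Xi^N$ is $(n\delta,\theta_L/\delta+o(1))$-listable from the other. Hence lists of size $2^{n(h+2\delta)}$ computed from $Y_n$ contain $\Xi^N$ with probability bounded away from zero. The zero-one law forces $\zeta\le h+2\delta$.

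Composing lists again, $X^n$ is $(n(h+4\delta),\theta_L/\delta+o(1))$-listable from $Y_n$. For general $n$, the word $Y_{L\lfloor n/L\rfloor}$ is within $o(n)$ expected edits of $\tilde Y_n$. So $X^n$ is $(n(h+5\delta),\theta_L/\delta+o(1))$-listable from $\tilde Y_n$. Since $I(\mu_L)-6\delta>R$, Lemma~\ref{list}.c) gives
\begin{equation}\label{quant}
\limsup_nP(i_n\le R)<\epsilon\qquad\text{under }\mu_L .
\end{equation}
Thus $C^*\ge C$.

(vi): Let $0\le R<R'<C$, and let $\epsilon<1/6$ be so small that $(1-\epsilon)R'>R$. Apply (\ref{quant}) with $R'$, $\epsilon^2$ and the read-out $Y_n$. We get a block i.i.d.\ source, now called $\mu$, and a large multiple $k$ of its block length such that
$$P(\iota(X^k;Y_k)\le kR')\le\epsilon^2,\qquad R'':=(1-\epsilon)R'-(\lambda_k+1)/k>R .$$
Let $j=\lfloor n/k\rfloor$, and let $w\in A^n$ have $k$-blocks $w^{(0)},\dots,w^{(j-1)}$. Let $F(w)$ consist of the words of length at most $\rho n$ that can be cut into pieces $v_0,\dots,v_j$ with $\iota(w^{(b)};v_b)>kR'$ for all but at most $\epsilon j$ of the indices $b<j$. The blocks $w^{(b)}$ are independent under $\mu^n$. Count the cuts and the exceptional sets, and use Lemma~\ref{list}.b). This gives, uniformly in $v$,
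\begin{equation}\label{pack}
\mu^n\{w:v\in F(w)\}\le\tbinom{\rho n+j}{j}\,2^j\,2^{-(1-\epsilon)jkR'}\le2^{-nR''+o(n)} .
\end{equation}
Lemma~\ref{cont}.b), applied to the number of exceptional indices in the true cut, and Markov's inequality give
\begin{equation}\label{hit}
\sum_w\mu^n(w)\sup_{x\in[w]}P_x(Y_n\notin F(w))\le\epsilon+o(1).
\end{equation}

Choose $t=o(n)$ such that $d(Z_n,\hat Z_n)$, $d(Y_n,Y_n^\circ)$ and $d(Y_n,\tilde Y_n)$ are at most $t$ with high probability, uniformly in $x$. For $x\in[w]$ define a measure on words by
$$\nu_w(\cdot)=E_x\sum_{u:\,d(u,\hat Z_n)\le t}\eta^\circ(\cdot|u).$$
It depends on $x$ only through $w$, and its mass is at most $2^{\Phi(rn,t)}=2^{o(n)}$. For every set $\Gamma$ we have $P_x(Y_n^\circ\in\Gamma)\le\nu_w(\Gamma)+o(1)$.

Draw $2\lceil2^{nR}\rceil$ independent codewords $w_i$ from $\mu^n$, and put
$$\Gamma_i=F(w_i)^{+t}\setminus\bigcup_{i'\ne i}F(w_{i'})^{+t}.$$
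For every $x\in[w_i]$,
$$P_x(\tilde Y_n\notin\Gamma_i)\le P_x(Y_n\notin F(w_i))+\sum_{i'\ne i}\nu_{w_i}\bigl(F(w_{i'})^{+3t}\bigr)+o(1).$$
The sum does not depend on $x$. By (\ref{pack}) and Lemma~\ref{edit}.a), its mean is at most $2^{n(R-R'')+o(n)}$. By (\ref{hit}), the worst-case error of each codeword has mean at most $\epsilon+o(1)$. For large $n$, the better half of some codebook therefore has error at most $3\epsilon$. Its codewords are distinct because $3\epsilon<1/2$. Since $\epsilon$ can be arbitrarily small, this proves b) and $C_{cb}=C$.

If $H(U)<R<C$, assign distinct codewords to the at most $2^{nR}$ typical source words, and assign any codeword to the others. The error bound holds whatever is sent in the other blocks, so $U$ is admissible. There are i.i.d.\ sources of every entropy, so $C_{scb}=C$.
\end{IEEEproof}

\subsection{Strong Converse and Finite Blocklengths}
The next theorem restricts the receiver but still allows every medium.

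\begin{theorem}[Strong Converse]\label{strong}
Suppose that the receiver of a molecular channel has almost finite memory, and take any read-out. If $R>C$, then the average probability of correct decoding tends to $0$ for every sequence of codes with at least $2^{nR}$ messages, however the input outside the codeword is chosen. If $U$ is stationary and ergodic with $H(U)>C$, then the error probability of every sequence of source/channel codes tends to $1$.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{theorem}[Finite Blocklengths]\label{finite}
Suppose that the $\omega_i$ are i.i.d., all waiting times equal $1$, the receiver is primitive, and the read-out is $Y_n$.

a) There is a constant $K$, depending only on $|A|,|Q|,|B|,r$ and $m_0$, such that for all $n\ge1$ and $0<\epsilon<1$,
$$|\log M^*(n,\epsilon)-nC|\le Kt\log\Bigl(2+\frac nt\Bigr),\qquad t=\beta_n+\sqrt{n\ln\frac1{\epsilon(1-\epsilon)}} .$$

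b) For each $0<\alpha\le1/2$ there is such a channel with $\beta_n=\Theta(n^{1-\alpha})$ for which, at every fixed $\epsilon\in(0,1)$,
$$nC-\log M^*(n,\epsilon)=\Theta(n^{1-\alpha}\log n).$$
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The constant $K$ does not depend on the first passage laws. For drift-free diffusion to a point on the line, or to a ball in three dimensions, $P(t<D<\infty)$ is of order $t^{-1/2}$. Then $\beta_n=O(\sqrt n)$, and $\log M^*(n,\epsilon)=nC+O(\sqrt n\log n)$ at fixed $\epsilon$. Part b) shows that this remainder cannot be replaced by $O(\sqrt n)$ for the whole class.

One may also take $\epsilon$ or $1-\epsilon$ equal to $e^{-\gamma n}$ with $\gamma$ small. Under the hypotheses of Theorem~\ref{finite}, the best error probability thus decays exponentially at each rate below $C$, and $1-\epsilon$ decays exponentially at each rate above $C$, however heavy the tails are.

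\subsection{Remarks on Theorem~\ref{main}}
\begin{itemize}
\item How are the systems of \cite{HY} recovered?

Take $r=1$, $Q=A$ and $q_{i,a,1}=a$, with independent first passage times and constant or i.i.d.\ waiting times. This is an i.i.d.\ medium, and an ADIMA receiver is $\bar d$-continuous. The decoder of \cite{HY} sees the output positions $0,\dots,n-1$ of the permutation. By (\ref{tight}), the set of molecules in these positions differs from $\{0,\dots,n-1\}$ in at most $4m'+2\epsilon n$ elements on average. The set of molecules behind $Y_n$ differs from $\{0,\dots,n-1\}$ in at most $\beta_n$ elements on average. So this observation is a read-out, and Theorem~\ref{main} applies to it.

\item Why the inner code?

The proof in \cite{HY} ends by passing ergodicity through a cascade. With the definition of Section II.B, this is not possible in general. Let the first channel always output $0$. Let the second output a uniform bit that flips at each input $0$ and is redrawn at each input $1$. Both are stationary, ergodic and $\bar d$-continuous. For the alternating binary source with uniform phase, however, the sum modulo $2$ of input and output is a nonconstant invariant. Steps (iv) and (v) avoid the difficulty by using ergodicity only for the input and output of the receiver.

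\item The capacity can be positive under any tails.

A uniformly random permutation of the whole block allows only polynomially many messages \cite{Makur}. Diffusion is less destructive.

\begin{theorem}[Positive Capacity]
Let $r=1$ and let the receiver be the identity. Suppose that two letters $0$ and $1$ release molecules of fixed types $0$ and $1$, and that $p_a=P(D_{0,a,1}<\infty)>0$ for $a=0,1$. Then $C>0$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{edit}.a) and greedy selection, there is a $\gamma>0$ such that, for large even $j$, there are $2^{j/2}$ binary words of length $j$ and weight $j/2$ with pairwise edit distances above $\gamma j$. Send such a word $u$ by repeating each letter $a$ exactly $k_a=\lceil k/p_a\rceil$ times. The blocklength is $n=j(k_0+k_1)/2$. Let $u^{(k)}$ be $u$ with each letter repeated $k$ times. Apply Lemma~\ref{cross} and the ergodic theorem to each run of $k_a$ slots. This gives $E_xd(Y_n,u^{(k)})\le j\cdot o(k)$, uniformly in $j$ and in the input outside the codeword.

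A common subsequence of $u^{(k)}$ and $v^{(k)}$ of length $s$ defines a noncrossing bipartite multigraph between the positions of $u$ and $v$. It has $s$ edges and degrees at most $k$. By K\"onig's edge coloring theorem, it contains a matching of size at least $s/k$, which is a common subsequence of $u$ and $v$. Hence $d(u^{(k)},v^{(k)})\ge kd(u,v)>k\gamma j$. For a large fixed $k$, nearest-word decoding therefore has error at most $1/2$. Now (\ref{fano}) gives $C>0$.
\end{IEEEproof}
\end{itemize}

\section{Conclusions}
For weakly mixing media and stationary ergodic $\bar d$-continuous receivers, the equality of the statistical and operational capacities needs no assumption on the tails of the first passage times. It therefore covers diffusion without drift and the loss of molecules. The strong converse holds for receivers with almost finite memory, and we do not claim it for all ergodic receivers. For synchronous i.i.d.\ media and primitive receivers, the tails enter our finite blocklength bound only through $\beta_n$. The exact second-order term for a given drift-free system is not determined here.

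\appendices
\section{Proof of the Strong Converse}
We first record how a primitive receiver reacts to edits. Attach an independent noise symbol to each released molecule. Given $(x,\omega)$, these symbols are i.i.d.\ in order of arrival, so they can serve as the noise $\xi$. For a word $u$ of (type, noise) pairs, let $\Psi(u)$ be the result of applying $g$ with a fixed padding. Each of the following operations changes the output by at most $c_0=4m_0+1$ edits: inserting or deleting one pair, cutting $u$ in two and processing the parts separately, and replacing the padding by the true neighbors.

\emph{Reduction to a finite state.} Fix $\theta>0$ and a primitive channel that approximates $\eta$ within $\theta$. Choose $k$ with $c_0\beta_k\le\theta k$. Define a state $\sigma_i$ as follows. For each possible input on the slots $i-k+1,\dots,i$, it lists in order of arrival the molecules that would be released in these slots and land in slot $i$. It records their lags in slots, their types and their noise symbols. The process $\sigma$ is finite-valued, stationary, weakly mixing, and independent of the input.

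Let $L$ be a large multiple of $k$. In a block of $L$ slots, keep the molecules that are released and land in the block with lag less than $k$, and apply $\Psi$. The result is a function $f(w,\sigma^L)$ of the input block $w$ and the states. Let $\hat Y_n$ be the concatenation of these results over the first $j=\lfloor n/L\rfloor$ blocks. Every discarded molecule enters the $L$-block or the $k$-block in which it lands. Hence, for large $L$, there is a coupling with
\begin{equation}\label{approx}
\sup_xE_xd(Y_n,\hat Y_n)\le c\theta n
\end{equation}
for $n=L$ and for all large $n$, where $c$ depends only on $\rho$.

Let $W(v|w)=P(f(w,\sigma^L)=v)$. This discrete channel has a capacity $C_W$ and an optimal output law $P^*$, which satisfies $D(W(\cdot|w)\|P^*)\le C_W$ for all $w$. Send i.i.d.\ blocks from its optimal input law. By (\ref{block}), (\ref{approx}) and Lemma~\ref{edit}.b), we can fix $L$ so large that
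$$C_W/L\le C+\Phi(\rho,c\theta)+\theta .$$
We also take $L$ large enough that $H(\sigma^L)\le L(H(\sigma)+\theta)$.

\emph{Two typical events.} Let $w^{(b)}$, $\sigma^{(b)}$ and $v_b=f(w^{(b)},\sigma^{(b)})$ refer to block $b$. By the Shannon--McMillan--Breiman theorem and the ergodic theorem for $T^L$, with high probability
\begin{equation}\label{dom}
P(\sigma^{jL})\le2^{2\theta n}\prod_{b<j}P(\sigma^{(b)}).
\end{equation}
Next, the variable $\log[W(v_b|w^{(b)})/P^*(v_b)]$ has mean at most $C_W$, and it is one of finitely many bounded functions of $\sigma^{(b)}$. By weak mixing, the absolute covariances of all pairs of these functions have Ces\`aro limit zero. So the sum over $b<j$ has variance $o(j^2)$, uniformly in the input. With high probability, uniformly in $x$,
\begin{equation}\label{dens}
\prod_{b<j}W(v_b|w^{(b)})\le2^{jC_W+\theta n}\prod_{b<j}P^*(v_b).
\end{equation}

\emph{Counting.} Sum (\ref{dom}) over the state sequences that satisfy it and produce a given $(v_0,\dots,v_{j-1})$, and then apply (\ref{dens}). Let $P_j^*$ be the law of the concatenation of $j$ independent words of law $P^*$. By (\ref{approx}) and Markov's inequality, for every $x$ and every set $\Gamma$,
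$$P_x(\tilde Y_n\in\Gamma)\le c\sqrt\theta+o(1)+2^{jC_W+3\theta n}P_j^*\bigl(\Gamma^{+\sqrt\theta n}\bigr).$$
The words in the support of $P_j^*$ have length at most $rn$. If the sets $\Gamma_i$ are disjoint, each such word lies in at most $2^{n\Phi(r,\sqrt\theta)}$ of the enlarged sets. Thus the probability of decoding correctly a message whose prior probability is at most $2^{-nR}$ is bounded by
$$c\sqrt\theta+o(1)+2^{n\left(C-R+4\theta+\Phi(\rho,c\theta)+\Phi(r,\sqrt\theta)\right)} .$$
For $R>C$, let $n\to\infty$ and then $\theta\to0$. This proves the statement for channel codes. For a source, take $C<R<H(U)$. The source words of probability above $2^{-nR}$ have vanishing total probability, so the same bound applies.\hfill\IEEEQED

\section{Proof of the Finite Blocklength Bounds}
\subsection{The General Bound}
Put $\varphi(s)=s\log(2+n/s)$. This function is increasing and at least $s$. In this subsection, implied constants depend only on the parameters listed in Theorem~\ref{finite}.a). This includes $\rho$, since $\beta_1\le2r|A|$. Both $\log M^*$ and $nC$ lie in $[0,n\log|A|]$, so we may assume $t\le n$. Put $u=\ln\frac1{\epsilon(1-\epsilon)}$ and $\epsilon'=e^{-3u}$. Then $\ln4\le u\le t$ and $\epsilon'\le\epsilon(1-\epsilon)/16$.

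Let $\hat Y$ be the result of applying $\Psi$ to the inner word with its noise symbols. For a given $x^n=w$, it is a function of $n$ independent coordinates, one for each slot. Changing one coordinate changes it by at most $c=2rc_0$ edits. Let $W(\cdot|w)$ be its law. Let $C_n$ be the capacity of $W$, with optimal input law $P_*$ and output law $P^*$.

If $V$ molecules enter the window, then $d(Y_n,\hat Y)\le c_0(V+1)$. The count $V$ is a sum of independent variables in $[0,r]$, so $Ee^{V/r}\le e^{2\beta_n/r}$. Hence, with $t_1=K_1t$ and a large constant $K_1$,
\begin{equation}\label{tail}
\sup_xP_x\bigl(d(Y_n,\hat Y)>t_1\bigr)\le\epsilon' .
\end{equation}

\emph{Comparison of $C_n$ with $nC$.} Send i.i.d.\ blocks of law $P_*$. By (\ref{block}) and Lemma~\ref{edit}.b), $nC\ge C_n-O(\varphi(\beta_n+1))$. In the other direction, for any input, $Y_{jn}$ is within $jc_0(\beta_n+1)$ expected edits of the concatenated outputs of $j$ memoryless uses of $W$. So
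$$I(X^{jn};Y_{jn})\le jC_n+j\Phi(rn,c_0(\beta_n+1))+o(j).$$
Letting $j\to\infty$, we conclude that $|C_n-nC|=O(\varphi(\beta_n+1))=O(\varphi(t))$.

\emph{Converse.} Take an $(M,n,\epsilon)$ code. By (\ref{tail}), $W(\Gamma_i^{+t_1}|w_i)\ge1-\epsilon-\epsilon'\ge\epsilon'$. By Lemma~\ref{marton}, the expected distance from $\hat Y$ to $\Gamma_i$ under $w_i$ is at most $t_1+c\sqrt{3nu/2}=O(t)$. Send a uniform message $J$, and let $Y'$ be a point of $\Gamma_J$ nearest to $\hat Y$. Since $Y'$ determines $J$,
$$\log M\le I(J;\hat Y)+H(Y'|\hat Y)\le C_n+O(\varphi(t)).$$

\emph{Achievability.} For $\Delta>1$ put
$$G_w=\{v:W(v|w)>2^{C_n-\Delta}P^*(v)\}.$$
Call $w$ \emph{poor} if $W(G_w|w)<1/2$. Let $X^n$ have law $P_*$. If $X^n=w$ is poor, use Lemma~\ref{marton} to couple $\hat Y$ with a word $Y'$ whose law is $W(\cdot|w)$ conditioned on the complement of $G_w$. Otherwise put $Y'=\hat Y$. Then $Ed(\hat Y,Y')\le c\sqrt n$. The divergence from $P^*$ of the conditional law of $Y'$ is at most $C_n-\Delta+1$ for poor $w$, and at most $C_n$ for the others. Therefore
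$$C_n=I(X^n;\hat Y)\le I(X^n;Y')+H(\hat Y|Y')\le C_n-(\Delta-1)P_*(\text{poor})+O(\varphi(t)).$$
So there is a $\Delta=O(\varphi(t))$ with $P_*(\text{poor})\le1/2$.

If $w$ is not poor, then $W(G_w^{+t_1}|w)\ge1-\epsilon'$, provided $K_1$ is large. Otherwise, apply Lemma~\ref{marton} to the events $\hat Y\in G_w$ and $\hat Y\notin G_w^{+t_1}$. The triangle inequality would give $t_1\le c\sqrt n+c\sqrt{3nu/2}$, which is false.

Draw $2M$ independent codewords from $P_*$ conditioned on not being poor. Put
$$\Gamma_i=G_{w_i}^{+2t_1}\setminus\bigcup_{i'\ne i}G_{w_{i'}}^{+2t_1}.$$
For every $x\in[w_i]$, the error probability is at most $2\epsilon'+\sum_{i'\ne i}W(G_{w_{i'}}^{+3t_1}|w_i)$. By Lemmas~\ref{edit}.a) and \ref{list}.b), the sum has mean at most
$$4M\,2^{\Phi(rn,3t_1)-C_n+\Delta}.$$
Take the largest integer $M\ge0$ that makes this at most $\epsilon'$. The better half of some codebook has error at most $4\epsilon'<\min(\epsilon,1/2)$, so its codewords are distinct. Thus $M^*\ge\max(M,1)\ge(M+1)/2$. Since $\log(1/\epsilon')=O(t)$, we get $\log M^*\ge C_n-O(\varphi(t))$. This proves a).

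\subsection{The Example}
Take $A=\{0,1,*\}$, $Q=B=\{0,1\}$, $r=1$, and the identity receiver. The letters $0$ and $1$ release a molecule of their own type with zero delay. The letter $*$ releases a molecule whose type is a fair bit and whose delay $D$ is independent of the type. Assume that $D$ has no finite atoms and that
$$P(D=\infty)\ge\tfrac12,\qquad P(k\le D<k+1)=\Theta(k^{-1-\alpha}).$$
For $\alpha=1/2$, one may take the hitting time of a ball by a three-dimensional Brownian motion that starts at least two radii from its center. We have $\beta_n=\Theta(n^{1-\alpha})$. Also $C=1$, because binary inputs are received perfectly and $H(Y_n)\le n+\beta_n+\lambda_n$. Part a) gives the upper bound on $n-\log M^*$. We prove the lower bound.

Fix an $(M,n,\epsilon)$ code, and send $*$ in every slot outside the codeword. By Chebyshev's inequality, at most $2\beta_n$ molecules enter, with high probability. If a codeword has at least $n/8$ stars, then with high probability at least $n/20$ of its molecules are lost, so that $|Y_n|\le0.96n$. Its decoding set must contain such a short word. Hence, for large $n$, there are at most $2^{0.96n+1}$ of these codewords.

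Consider any other codeword. Put $\ell=\lceil n^\alpha\rceil$ and $j=\lfloor n/(2\ell)\rfloor$, and divide the last $j\ell$ slots into cells of $\ell$ slots. Call a cell \emph{clean} if at most half of its letters are stars. For large $n$, at least $j/3$ cells are clean. Call an entering molecule \emph{lone} if it lands in a clean cell and no other molecule released before slot $0$ lands in that cell.

The molecule released at time $-i$ lands in any given slot of the cells with probability $\Theta((n+i)^{-1-\alpha})$. The number of entering molecules in a cell is thus a sum of independent indicators, each of mean $o(1)$, with total mean $\Theta(1)$. It equals one with probability bounded away from zero. So the number of lone molecules has mean $\Theta(j)$. Resampling one molecule changes this number by at most $2$, and changes it only if the molecule enters before or after resampling. By the Efron--Stein inequality \cite{BLM}, the variance is $O(\beta_n)=O(j)$. Hence there are $\Theta(j)$ lone molecules with high probability.

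Condition on which molecules are lone, on their cells, and on everything about the other molecules. The lone molecules are then independent. Each has a fair type and lands in any given slot of its cell with probability $\Theta(1/\ell)$. Call one \emph{visible} if it lands in a slot whose letter is not a star and its type differs from that of the molecule just before it. This has probability bounded away from zero. So at least $c_1j$ molecules are visible with high probability, for a constant $c_1>0$.

Under the conditioning, $Y_n$ determines the word of each cell, and the word of the cell without its lone molecule is known. If the lone molecule is visible, the longest common suffix of these two words determines its position. Its predecessor lies in the same slot, so the slot is determined as well. Summing over the possible sets of visible molecules gives, for every word $v$,
$$P(Y_n=v,\text{ at least $c_1j$ molecules are visible})\le2^j(c_2/\ell)^{c_1j}\le2^{-c_3n^{1-\alpha}\log n},$$
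with positive constants that do not depend on the codeword. For large $n$, the decoding set therefore contains at least $\frac{1-\epsilon}2\,2^{c_3n^{1-\alpha}\log n}$ words of length at most $n+2\beta_n$. The decoding sets are disjoint, so
$$M\le2^{0.96n+1}+\frac{2}{1-\epsilon}\,2^{\,n+2\beta_n+1-c_3n^{1-\alpha}\log n}.$$
This proves b).\hfill\IEEEQED

\end{document}
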